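# Sparse Approximation Below the Information Gain: Optimal Memory for Batched Kernel-Based Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse approximation methods replace $N$ observations by a small summary. For uniform regression and black-box optimization with a general kernel, existing order-optimal methods use a summary whose size is the maximal information gain $\gamma_k(N)$, which can be nearly linear in $N$. We show that the right size is the *critical dimension* $m_k^*(N)=\min_t\{\gamma_k(t)+N/t\}$, which never exceeds $2\sqrt N$. For every bounded kernel, we obtain confidence intervals of nearly exact-model width, uniform error $\tilde{\mathcal O}(\sqrt{\gamma_k(N)/N})$ and regret $\tilde{\mathcal O}(\sqrt{N\gamma_k(N)})$. The algorithms see each observation once, retain $\tilde{\mathcal O}(m_k^*(N))$ bits, and use $\mathcal O(\log\log N)$ batches. We also prove a matching lower bound for every growth profile of the information gain, which holds even for finding a single near-optimal point. In particular, for kernels with $\gamma_k(N)=\tilde{\mathcal O}(N^\alpha)$ and algorithms with $N^{o(1)}$ batches, the worst-case memory required for these rates is $N^{\alpha/(1+\alpha)\pm o(1)}$.

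## 1. Introduction

Kernel ridge regression and Gaussian process (GP) models provide predictions together with error bars, and most algorithms for kernel-based optimization depend on both. An exact model keeps all of its observations. A sparse model keeps a few inducing variables, and the basic question is how few it can keep without losing statistical accuracy.

Vakili et al. (2022) proved that $\tilde{\mathcal O}(\gamma_k(N))$ inducing points suffice for uniform error $\tilde{\mathcal O}(\sqrt{\gamma_k(N)/N})$. Their Sparse Batched Pure Exploration (S-BPE) algorithm attains regret $\tilde{\mathcal O}(\sqrt{N\gamma_k(N)})$ with as many inducing points and $\mathcal O(\log\log N)$ batches. This regret is now known to be optimal, up to logarithmic factors, for every nonconstant kernel on a finite domain (Ma and Scarlett, 2026).

The size $\gamma_k(N)$ looks necessary, since it is essentially the number of degrees of freedom of the exact model. However, when the unknown function has bounded norm, most of these degrees of freedom may describe noise. They cannot be dropped in advance, since any of them could carry the maximum of the function. We show that a suitable pattern of repeated queries lets an algorithm discard almost all observations as they arrive, and we determine how much must be kept.

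**Contributions and paper structure.** Section 2 introduces the model. In Section 3, we construct a sparse substitute for the observation vector that is nearly as good as that vector for every linear predictor (Theorem 3.1). It gives confidence intervals from $\tilde{\mathcal O}(m_k^*(n))$ stored bits, for any prescribed design (Theorem 3.3).

In Sections 4 and 5, we use these intervals to recover the regression and regret rates of Vakili et al. (2022) with this memory (Theorems 4.1 and 5.1). The table compares the summary sizes up to logarithmic factors, using the bounds on $\gamma_k$ of Vakili et al. (2021b) and Kassraie and Krause (2022).

| Kernel | Information gain | Critical dimension |
|---|---|---|
| Any bounded kernel | $N$ | $N^{1/2}$ |
| $\gamma_k(N)=\tilde{\mathcal O}(N^\alpha)$ | $N^{\alpha}$ | $N^{\alpha/(1+\alpha)}$ |
| Matérn-$\nu$ in dimension $d$ | $N^{d/(2\nu+d)}$ | $N^{d/(2\nu+2d)}$ |
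| ReLU neural tangent kernel on $\mathbb S^{d-1}$ | $N^{(d-1)/d}$ | $N^{(d-1)/(2d-1)}$ |

In Section 6, we prove that the critical dimension is a threshold (Theorem 6.1 and Corollary 6.2). If the product of memory and number of batches is polynomially smaller, then error and regret are polynomially larger, for some kernel obeying the same bound on information gain.

Our results concern the information retained between observations, and we claim no improvement in running time. The lower bound is a worst case over kernels, so particular kernels may need less memory. We have not proved the regression and regret lower bounds for fully sequential algorithms.

### 1.1 Related Work

Burt et al. (2019) studied how many inducing variables make a variational posterior close to the exact one. Nieman et al. (2023) gave lower bounds on their number for optimal $L^2$ contraction with spectral features. For $L^2$ error, it is known that sketches of roughly the critical dimension suffice (Rudi et al., 2015; Yang et al., 2017), and our $m_k^*$ is a worst-case-design analogue of the statistical dimension of Yang et al. An $L^2$ guarantee does not give the uniform rate needed for optimization. We use one only as a first stage.

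**Kernel-based black-box optimization.** The sparse algorithms of Calandriello et al. (2019; 2022) use $\tilde{\mathcal O}(\gamma_k(N))$ inducing or distinct points and have regret $\tilde{\mathcal O}(\gamma_k(N)\sqrt N)$. Camilleri et al. (2021) and Li and Scarlett (2022) obtained order-optimal regret with few batches, and S-BPE is a sparse version of the latter algorithm. In the distributed setting, Pavlovic et al. (2025) obtained order-optimal regret with communication $\tilde{\mathcal O}(\gamma_k(N))$ per agent.

**Learning with bounded memory.** Finite-armed bandits can be solved with a constant number of words (Liau et al., 2018). Huang et al. (2026) showed that near-minimax regret with $K$ arms and $M$ bits requires $\Omega(K/M)$ batches at large horizons, and asked what happens in structured models. Lyu and Huang (2026) treated Lipschitz bandits. In both models, a non-adaptive scan finds a near-optimal arm with logarithmic memory. Our lower bound shows that, with kernels, even this task needs polynomial memory if it is to be done with a near-optimal number of queries.

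The memory–sample lower bounds of Shamir (2014), Raz (2016) and Sharan et al. (2019) concern examples drawn by nature. Our learner chooses its queries and can concentrate them on a few points, which is the main obstacle in our proof.

**Borrowed ideas.** Measuring each coordinate with a random precision is the idea behind precision sampling (Andoni et al., 2011). We combine it with hard thresholding and the randomized telescoping sums of Rhee and Glynn (2015). Our lower bound uses the standard division of a stream into segments (Alon et al., 1999). Its use of two opposite perturbations resembles an argument of Chakrabarti and Regev (2012).

## 2. Kernel-Based Models and Bounded Memory

### 2.1 Kernel-Based Regression

Let $k$ be a positive semidefinite kernel on $\mathcal X$ with $k(x,x)\le1$, and let $\mathcal H_k$ be its reproducing kernel Hilbert space. We take $\mathcal X$ finite, and treat continuous domains in Section 5.2. If the $j$-th query is $x$, the learner observes $f(x)+\epsilon_j$.

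**Assumption 2.1.** We have $\|f\|_{\mathcal H_k}\le1$. The noise terms are independent, and $\mathbb E e^{\eta\epsilon_j}\le e^{\eta^2/2}$ for all real $\eta$.

Other constants are handled by rescaling the observations. Note that $|f|\le1$.

For a design $X_n=(x_1,\dots,x_n)$, in which repetitions are allowed, the exact prediction weights and posterior variance are
$$V_n(x)=(k_{X_n,X_n}+I)^{-1}k_{X_n}(x),\qquad \sigma_n^2(x)=k(x,x)-k_{X_n}^\top(x)V_n(x).$$
They satisfy the following identity (Vakili et al., 2021a, Proposition 1):
$$\sigma_n^2(x)=\sup_{\|g\|_{\mathcal H_k}\le1}\big(g(x)-V_n^\top(x)g_{X_n}\big)^2+\|V_n(x)\|^2.\tag{1}$$
The maximal information gain and the critical dimension are
$$\gamma_k(n)=\max_{X_n}\tfrac12\log\det(I+k_{X_n,X_n}),\qquad m_k^*(n)=\min_{t\in\{1,\dots,n\}}\Big\{\gamma_k(t)+\frac nt\Big\}.$$
Both are nondecreasing in $n$, and neither increases when the domain is restricted. Since $\gamma_k(t)\le t/2$,
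$$1\le m_k^*(n)\le\min\{\gamma_k(n)+1,\ 2\sqrt n\}.$$

### 2.2 Memory and Batches

An **$(M,B)$-algorithm** has a state of $M$ bits and makes its queries in at most $B$ batches. At the start of a batch, it chooses the length of the batch and all of its query points as a function of the state. After each observation, it computes a new state from the old state, the query and the observation. The observation is then lost. The output is a function of the final state.

These maps may depend on the kernel, the time index and a random seed independent of the noise. As is usual in memory-bounded learning, scratch space used while evaluating a map is not counted.

**Other notations.** We write $g_{X_n}=(g(x_i))_{i\le n}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_0$ counts nonzero entries. The notation $\tilde{\mathcal O}$ hides factors polynomial in the logarithms of the sample size, $|\mathcal X|$ and $1/\delta$. Throughout, $\delta\in(0,1/2]$.

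## 3. Confidence Intervals from a Sparse Summary

### 3.1 A Sparse Substitute for the Observations

Suppose that we can make noisy measurements of the coordinates of $r\in[-2,2]^n$, where $n\ge2$. Measuring each coordinate once gives a dense vector that estimates $v^\top r$ with error $\mathcal O(\|v\|)$ for every $v$. We want a sparse vector with the same property. Plain thresholding fails, because many coordinates far below the noise level can jointly contribute to $v^\top r$.

Set $L=\lceil\log_2n\rceil$ and $\zeta=2+\sqrt{8\log(4n)}$. Visit $i=1,\dots,n$ in turn, and do the following.

1. Draw a depth $\ell_i\in\{0,\dots,L\}$ with $\Pr[\ell_i\ge\ell]=2^{-\ell}$.
2. Measure coordinate $i$ a total of $2^{\ell_i}$ times. Let $\bar r_{i,\ell}$ be the mean of the first $2^\ell$ measurements.
3. With $a_{i,-1}=0$ and $a_{i,\ell}=\bar r_{i,\ell}\mathbf 1\{|\bar r_{i,\ell}|>\zeta2^{-\ell/2}\}$, set
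$$\hat r_i=\sum_{\ell=0}^{\ell_i}2^\ell(a_{i,\ell}-a_{i,\ell-1}).$$
4. Store $(i,\hat r_i)$ only if $\hat r_i\ne0$.

The schedule does not depend on the measurements, and its expected length is $n(1+L/2)$.

**Theorem 3.1.** *Suppose that a measurement of coordinate $i$ at time $j$ is $r_i+\epsilon_j$, up to a rounding error of at most $1/(2n)$, with noise as in Assumption 2.1. Then $\mathbb E\|\hat r\|_0\le\|r\|^2+1$, and for every $v\in\mathbb R^n$,*
$$\Big(\mathbb E\big(v^\top(\hat r-r)\big)^2\Big)^{1/2}\le4(\zeta+2)(L+1)\|v\|.$$

A coordinate of size $u$ is measured accurately enough to be noticed with probability roughly $u^2$, and it is then reweighted accordingly. Storage is therefore governed by the energy of the signal. The proof is in Appendix A.

### 3.2 Confidence Intervals

We apply Theorem 3.1 to the residual of a pilot estimate. The next lemma shows that a pilot with $\mathcal O(m_k^*(n))$ parameters can leave a residual of energy $\mathcal O(m_k^*(n))$. Part (i) is standard (Srinivas et al., 2010).

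**Lemma 3.2.** *(i) If $t$ points are chosen successively to maximize the posterior variance, then $\max_x\sigma_t^2(x)\le3\gamma_k(t)/t$. Also, $\max_xk(x,x)\le3\gamma_k(1)$.*

*(ii) For every design $X_n$, at most $8m_k^*(n)$ eigenvalues of $k_{X_n,X_n}$ exceed $m_k^*(n)$.*

Let $q_1,\dots,q_m$ be leading orthonormal eigenvectors of $k_{X_n,X_n}$, with $m=\min\{n,\lceil8m_k^*(n)\rceil\}$. A **run** has two stages.

- **Pilot.** Query $x_1,\dots,x_n$ once each, obtaining $Y_n$, and keep only the running sums for $q_j^\top Y_n$. These define the vector $p=\sum_jq_jq_j^\top Y_n$, whose entries we clip to $[-1,1]$.
- **Correction.** Apply Section 3.1 to $r=f_{X_n}-p$. Coordinate $i$ is measured by querying $x_i$ and subtracting $p_i$.

The run predicts $V_n^\top(x)(p+\hat r)$. Let $\hat\mu_n(x)$ be the median prediction of $Q$ runs, where $Q$ is the least odd integer with $Q\ge8\log(1/\delta)$. Appendix B specifies the rounding and the caps on length and storage.

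**Theorem 3.3.** *Under Assumption 2.1, for every design $X_n$, this procedure makes $\mathcal O(n\log n\log(1/\delta))$ queries in one batch and stores $\mathcal O(m_k^*(n)\log n\log(1/\delta))$ bits. For each fixed $x$, with probability at least $1-\delta$,*
$$|f(x)-\hat\mu_n(x)|\le\beta_n\sigma_n(x),\qquad\beta_n=5+20(\zeta+2)(L+1)=\mathcal O(\log^{3/2}n).$$

Here $\sigma_n$ is the standard deviation of the exact model. Lemma 3.2 and Theorem 3.3 are proved in Appendix B.

## 4. Kernel-Based Regression with Bounded Memory

Given a budget of $N\ge2$ queries, we build $X_n$ by maximizing the posterior variance. This design depends only on the kernel, so it need not be stored. We apply Theorem 3.3 with confidence parameter $\delta/|\mathcal X|$ and the largest $n\ge2$ that fits the budget, and return $\hat f=\hat\mu_n$. If no such $n$ exists, we return $\hat f=0$.

**Theorem 4.1.** *Under Assumption 2.1, this is an $(M,1)$-algorithm with*
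$$M=\mathcal O\big(m_k^*(N)\log N\log(|\mathcal X|/\delta)\big).$$
*For an absolute constant $C_1$, with probability at least $1-\delta$,*
$$\|f-\hat f\|_{L^\infty}\le\omega(N,\delta):=C_1\log^2(N)\sqrt{\frac{\gamma_k(N)}N\log\frac{|\mathcal X|}\delta}.$$

The proof is in Appendix C.

## 5. Kernel-Based Black-Box Optimization with Bounded Memory

The regret of a sequence of $N$ queries is $\mathcal R(N)=\sum_{j\le N}(f(x^*)-f(x_j))$, where $x^*$ maximizes $f$.

### 5.1 Algorithm

Let $N\ge4$. We use the batch lengths of Li and Scarlett (2022): $N_0=1$ and $N_i=\lceil\sqrt{NN_{i-1}}\rceil$, stopping after $N$ queries. Since $N_i\ge N^{1-2^{-i}}$, there are at most $B=\lceil\log_2\log_2N\rceil+1$ batches.

Start with $\mathcal X_1=\mathcal X$. In batch $i$, run the method of Section 4 on $\mathcal X_i$ with budget $N_i$ and confidence parameter $\delta/B$. Unused queries go to any point of $\mathcal X_i$. With the resulting estimate $\hat f_i$ and $\omega_i=\omega(N_i,\delta/B)$, set
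$$\mathcal X_{i+1}=\Big\{x\in\mathcal X_i:\hat f_i(x)\ge\max_{\mathcal X_i}\hat f_i-2\omega_i\Big\}.$$
The sets $\mathcal X_i$ and their designs are recomputed from the stored summaries of earlier batches whenever they are needed.

**Theorem 5.1.** *Under Assumption 2.1, this is an $(M,B)$-algorithm with $M=\tilde{\mathcal O}(m_k^*(N))$ and $B=\mathcal O(\log\log N)$. With probability at least $1-\delta$,*
$$\mathcal R(N)=\mathcal O\Big(B\log^2(N)\sqrt{N\gamma_k(N)\log(B|\mathcal X|/\delta)}\Big).$$

In particular, $\tilde{\mathcal O}(\sqrt N)$ bits suffice for every bounded kernel. The proof is in Appendix C.

**Remark 5.2.** Several agents with a shared seed can collect consecutive pieces of a batch in parallel, relay the state in order, and then broadcast it. Each agent communicates $\tilde{\mathcal O}(m_k^*(N))$ bits in total. This improves on the $\tilde{\mathcal O}(\gamma_k(N))$ cost of Pavlovic et al. (2025), at the price of a sequential relay.

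### 5.2 Extension to Continuous Domains

Assume, as Vakili et al. (2022) do, that there is a set of $\mathcal O(N^d)$ points such that moving to the nearest one changes every function in the unit ball by at most $1/N$. We run both algorithms on that set and extend the estimate by nearest neighbors. Theorems 4.1 and 5.1 then hold with $\log|\mathcal X|$ replaced by $\mathcal O(d\log N)$, and with additive terms $1/N$ and $1$, respectively.

## 6. A Matching Lower Bound

A **profile** is a continuous nondecreasing function $G$ on $[1,\infty)$ such that $G(1)=1$ and $G(s)/s$ is nonincreasing. Define $m_G(n)=G(t)$, where $t$ solves $tG(t)=n$. We say that $k$ **obeys** $G$ if $k(x,x)\le1$ and
$$\gamma_k(s)\le G(s)\log(1+s)\quad\text{for all integers }s\ge1.$$
Using $\lceil t\rceil$ in the definition of $m_k^*$ shows that every such kernel has $m_k^*(n)=\mathcal O(m_G(n)\log n)$.

**Theorem 6.1.** *There are absolute constants $c,C>0$ with the following property. Let $G$ be a profile, and let $n\ge2$, $M$ and $B$ be positive integers with $m_G(n)\ge CBM\log n$. Then there is a kernel on $n^5$ points, obeying $G$ and of rank at most $2G(n)$, for which the following holds under standard Gaussian noise.*

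*Suppose that an $(M,B)$-algorithm makes $N$ queries and, for every $f$ with $\|f\|_{\mathcal H_k}\le1$, returns with probability at least $3/4$ a point $\hat x$ satisfying*
$$f(x^*)-f(\hat x)\le\tfrac1{12}\sqrt{G(n)/n}.$$
*Then*
$$N\ge c\,n\left(\frac{m_G(n)}{BM\log n}\right)^{1/4}.$$
*This remains true if $\hat x$ may also depend on the list of query points.*

On the same kernel, Theorem 4.1 solves this task with one batch, $\tilde{\mathcal O}(n)$ queries and $\tilde{\mathcal O}(m_G(n))$ bits. The answer itself has only $\mathcal O(\log n)$ bits.

The hard function has a planted maximum that leaves a faint trace at the other points. A learner with little memory could locate it by measuring a few points very accurately. To prevent this, we add a random background function with about $m_G(n)$ degrees of freedom, which hides the trace on every set of about $m_G(n)/\log n$ points. The learner must then combine weak evidence from many points, and a small state cannot carry that evidence. The proof is in Appendix D.

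**Corollary 6.2.** *Fix $\alpha\in(0,1)$. Consider kernels on at most $N^5$ points that obey $G(s)=s^\alpha$, with standard Gaussian noise.*

*(i) For every such kernel, $\tilde{\mathcal O}(N^{\alpha/(1+\alpha)})$ bits and $\mathcal O(\log\log N)$ batches suffice for uniform error $\tilde{\mathcal O}(N^{-(1-\alpha)/2})$ with probability $1-1/N$, and for expected regret $\tilde{\mathcal O}(N^{(1+\alpha)/2})$.*

*(ii) Fix $\eta>0$, let $N$ be sufficiently large, and suppose that $BM\le N^{\alpha/(1+\alpha)-\eta}$. There is such a kernel on which every $(M,B)$-algorithm has worst-case expected regret*
$$\Omega\big(N^{(1+\alpha)/2+\eta(1-\alpha)/10}\big).$$
*On this kernel, every $(M,B)$-algorithm for regression has uniform error $\Omega(N^{-(1-\alpha)/2+\eta(1-\alpha)/10})$ with probability at least $1/4$, for some $f$ in the unit ball.*

## 7. Conclusion

The information gain determines the statistical rates of kernel-based learning, while the critical dimension determines the worst-case memory needed to attain them with few batches. Two questions remain open. The first is whether Theorem 6.1 holds for fully sequential algorithms; our proof needs the frequently queried points to be determined by a short transcript. The second is the exact trade-off below the threshold, where we do not claim that the exponent $1/4$ is sharp.

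## A. Proof of Theorem 3.1 (Sparse Substitute)

Let $\mathbb E_i$ denote expectation given the history before visit $i$, and write $\|Z\|_i=(\mathbb E_iZ^2)^{1/2}$. Define $\bar r_{i,\ell}$ and $a_{i,\ell}$ for all $\ell\le L$ from the next $2^L$ noise terms, as if the visit had full depth. Given the history, these variables are independent of $\ell_i$.

**Accuracy.** The mean of $2^\ell$ noise terms has norm at most $2^{-\ell/2}$. Rounding contributes at most $1/(2n)\le2^{-\ell/2}$, and thresholding contributes at most $\zeta2^{-\ell/2}$. Hence
$$\|a_{i,\ell}-r_i\|_i\le(\zeta+2)2^{-\ell/2},\qquad\|a_{i,\ell}-a_{i,\ell-1}\|_i\le3(\zeta+2)2^{-\ell/2}.$$
For $\ell=0$, the second bound uses $|r_i|\le2$.

Since $\Pr[\ell_i\ge\ell]=2^{-\ell}$, the conditional expectation of $\hat r_i$ telescopes to $\mathbb E_ia_{i,L}$. Therefore
$$|\mathbb E_i\hat r_i-r_i|\le(\zeta+2)/\sqrt n.$$
By independence of the depth and Minkowski's inequality,
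$$\|\hat r_i\|_i\le\sum_{\ell=0}^L2^{\ell/2}\|a_{i,\ell}-a_{i,\ell-1}\|_i\le3(\zeta+2)(L+1).$$
Now write
$$v^\top(\hat r-r)=\sum_iv_i(\hat r_i-\mathbb E_i\hat r_i)+\sum_iv_i(\mathbb E_i\hat r_i-r_i).$$
The first sum consists of martingale differences, so its root mean square is at most $3(\zeta+2)(L+1)\|v\|$. The second is at most $(\zeta+2)\|v\|$ in absolute value, by Cauchy–Schwarz.

**Sparsity.** If $\hat r_i\ne0$, then at least one of two events occurs.

- We have $|r_i|>(\zeta/2)2^{-\ell_i/2}$. Since $\Pr[2^{\ell_i}>u]\le1/u$, this has probability at most $4r_i^2/\zeta^2\le r_i^2$.
- For some $\ell\le\ell_i$, the mean of the first $2^\ell$ noise terms exceeds $(\zeta/2-1)2^{-\ell/2}$ in absolute value. This has probability at most $\sum_\ell2^{-\ell}\cdot2e^{-(\zeta/2-1)^2/2}\le1/n$.

Summing over $i$ completes the proof. ∎

## B. Proofs of Lemma 3.2 and Theorem 3.3 (Confidence Intervals)

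### B.1 Proof of Lemma 3.2

For (i), let $z_1,\dots,z_t$ be the chosen points. Each $\sigma_{j-1}^2(z_j)$ lies between $\max_x\sigma_t^2(x)$ and $1$. By the matrix determinant lemma,
$$\sum_j\log(1+\sigma_{j-1}^2(z_j))\le2\gamma_k(t).$$
Both claims follow from $u\le\log(1+u)/\log2$ on $[0,1]$.

For (ii), let $\phi$ be a feature map of $k$, let $t$ attain $m_k^*(n)$, and take $z_j$ and $\sigma_t$ as in (i). Put
$$S=\sum_{j\le t}\phi(z_j)\phi(z_j)^\top,\qquad S'=\frac tn\sum_{i\le n}\phi(x_i)\phi(x_i)^\top.$$
We have $\sigma_t^2(x)=\phi(x)^\top(I+S)^{-1}\phi(x)$. Concavity of $\log\det$ and part (i) give
$$\log\det(I+S')\le\log\det(I+S)+\operatorname{tr}\big((I+S)^{-1}S'\big)\le5\gamma_k(t).$$
Every eigenvalue of $k_{X_n,X_n}$ above $n/t$ contributes at least $\log2$ to the left side. There are thus at most $8\gamma_k(t)$ of them. Both $\gamma_k(t)$ and $n/t$ are at most $m_k^*(n)$. ∎

### B.2 Proof of Theorem 3.3

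Write $m^*=m_k^*(n)$.

**Rounding and caps.** In the pilot stage, each increment of a running sum is rounded to the nearest multiple of $n^{-2}$. The clipped entries of $p$, and the observations in the correction stage, are rounded to the nearest multiple of $1/n$. Then $2^\ell a_{i,\ell}$ and $\hat r_i$ are multiples of $1/n$.

Each run occupies exactly $n+10n(L+2)$ queries, with its schedule truncated or padded by ignored queries as necessary. The run is discarded, and predicts zero, if any of the following occurs:

- its schedule is truncated;
- its list would exceed $380m^*$ entries;
- an observation exceeds $10n$ in absolute value.

Discarding a run does not alter its queries. Each run keeps $\mathcal O(m^*)$ numbers of $\mathcal O(\log n)$ bits, and the current visit needs $\mathcal O(1)$ further such numbers. This proves the query, batch and memory bounds.

**Pilot error.** First consider a run without caps. Let $P=\sum_jq_jq_j^\top$. Lemma 3.2(ii) and $\|f\|_{\mathcal H_k}\le1$ give $\|(I-P)f_{X_n}\|^2\le m^*$. Hence
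$$\mathbb E\|f_{X_n}-PY_n\|^2\le m^*+m\le10m^*.$$
Clipping cannot increase the error. The two roundings add at most $1$ to its norm. Thus $\mathbb E\|r\|^2\le(\sqrt{10m^*}+1)^2\le18m^*$, and $r\in[-2,2]^n$.

**Success of one run.** Apply Theorem 3.1 conditionally on the pilot. The expected list length is at most $19m^*$. By Markov's inequality, each of the first two caps is exceeded with probability at most $1/20$. The third is exceeded with probability below $1/100$, by the sub-Gaussian tail bound.

The prediction error is
$$\big(f(x)-V_n^\top(x)f_{X_n}\big)+V_n^\top(x)(r-\hat r).$$
By (1), both the absolute value of the first term and $\|V_n(x)\|$ are at most $\sigma_n(x)$. Theorem 3.1 therefore bounds the root mean square error by $\beta_n\sigma_n(x)/5$. The error exceeds $\beta_n\sigma_n(x)$ with probability at most $1/25$.

The capped and uncapped runs agree unless a cap is exceeded, so the capped run fails with probability at most $0.15$.

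**The median.** The runs occupy fixed disjoint time windows and are independent. By Hoeffding's inequality, at least half of them fail with probability at most $e^{-Q/8}\le\delta$. ∎

## C. Proofs of Theorems 4.1 and 5.1 (Error and Regret Bounds)

**Regression.** Here $Q=\Theta(\log(|\mathcal X|/\delta))$. If some $n\ge2$ fits the budget, the largest one is $\Omega(N/(Q\log N))$. Theorem 3.3, a union bound and Lemma 3.2(i) give
$$\|f-\hat f\|_{L^\infty}\le\beta_n\sqrt{3\gamma_k(n)/n},$$
which has the stated order. Otherwise $N=\mathcal O(Q)$, and the claim follows from $|f(x)|\le\sqrt{k(x,x)}\le\sqrt{3\gamma_k(N)}$. The memory bound follows from $m_k^*(n)\le m_k^*(N)$. ∎

**Optimization.** Conditional on earlier batches, $\mathcal X_i$ is fixed and the noise in batch $i$ is fresh. Thus, with probability at least $1-\delta$, we have $|f-\hat f_i|\le\omega_i$ on $\mathcal X_i$ for every completed batch.

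On this event $x^*$ is never removed, and every point of $\mathcal X_{i+1}$ is within $4\omega_i$ of optimal. Consequently,
$$\mathcal R(N)\le2N_1\sqrt{3\gamma_k(N)}+4\sum_{i\ge2}N_i\,\omega_{i-1},$$
where the sum is over the batches that are started. The regret bound follows from $N_i/\sqrt{N_{i-1}}\le\sqrt N+1$. The state consists of at most $B$ summaries from Theorem 4.1. ∎

## D. Proofs of Theorem 6.1 and Corollary 6.2 (Lower Bound)

### D.1 The Kernel

Let $tG(t)=n$. For a sufficiently large absolute constant $C_0$, set
$$D=\lfloor G(t)\rfloor,\quad\Gamma=\lfloor G(n)\rfloor,\quad h=\Big\lfloor\frac D{C_0\log n}\Big\rfloor,\quad\Lambda=\frac h{BM},\quad K=n^5.$$
We take $C$ large enough that $\Lambda\ge2$. Since $G(s)\le s$, we have $D\le\Gamma\le n$ and $D\le\sqrt n$. In particular, $D$ and $n$ exceed any required absolute constant.

There exist unit vectors $u_z\in\mathbb R^D$ and $v_z\in\mathbb R^\Gamma$, indexed by $z\in\mathcal X=\{1,\dots,K\}$, with the following properties. Here $\mathbb E_x$ averages over uniform $x\in\mathcal X$.

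- **(P1)** For every $H\subset\mathcal X$ with $|H|\le h$, the Gram matrices of $(u_z)_{z\in H}$ and $(v_z)_{z\in H}$ have all eigenvalues in $[1/2,3/2]$.
- **(P2)** For every $w$, we have $\mathbb E_x\langle v_x,w\rangle^4\le4\|w\|^4/\Gamma^2$. In particular, $\mathbb E_xv_xv_x^\top\preceq2I/\Gamma$.

To see this, take independent normalized vectors of random signs. A $d'\times K$ matrix with independent entries $\pm1/\sqrt{d'}$ has the property in (P1) with probability $1-2e^{-\Omega(d')}$, provided that $d'$ is at least a sufficiently large multiple of $h\log K$ (Baraniuk et al., 2008, Theorem 5.2).

For (P2), Hoeffding's inequality shows that all mixed fourth moments of $\sqrt\Gamma v_x$ are within $\Gamma^{-2}$ of those of independent signs, except with probability at most $2n^4e^{-n/2}$. In that case,
$$\Gamma^2\mathbb E_x\langle v_x,w\rangle^4\le3\|w\|^4+\Gamma^{-2}\|w\|_1^4\le4\|w\|^4.$$

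Fix such vectors, and define
$$k(z,z')=\frac D{2t}\langle u_z,u_{z'}\rangle+\frac\Gamma{2n}\langle v_z,v_{z'}\rangle.$$
Then $k(z,z)\le1$, and the rank is at most $2G(n)$. Subadditivity of $\log\det(I+\cdot)$ and the arithmetic–geometric mean inequality give
$$\gamma_k(s)\le\frac D2\log\Big(1+\frac s{2t}\Big)+\frac\Gamma2\log\Big(1+\frac s{2n}\Big).$$
For $s\le t$, the first term is at most $Ds/(4t)\le G(s)/4$. For $s\ge t$, we have $D\le G(s)$. In both cases the term is at most $\frac12G(s)\log(1+s)$. The second term is bounded in the same way, so $k$ obeys $G$.

### D.2 The Functions

For $\theta\sim\mathcal N(0,I_D)$ and $x\in\mathcal X$, define the background and the planted function by
$$g_\theta(z)=a_1\langle u_z,\theta\rangle,\qquad\psi_x(z)=a_2\langle v_z,v_x\rangle,\qquad a_1^2=\frac{30h}n,\quad a_2^2=\frac\Gamma{4n}.$$
With probability at least $19/20$, both $\|\theta\|^2\le40D$ and $\max_z|g_\theta(z)|\le a_1\sqrt{2\log(80K)}$ hold. On this event, for large $C_0$,
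$$\|g_\theta+\psi_x\|_{\mathcal H_k}^2\le\frac{2ta_1^2\|\theta\|^2}D+\frac12\le\frac{2400h}D+\frac12\le1,\qquad\max_z|g_\theta(z)|\le\frac{a_2}8.$$
By (P1), $\psi_x(z)\le a_2/2$ for $z\ne x$. Thus $x$ maximizes $g_\theta+\psi_x$, with a gap of at least $a_2/4>\frac1{12}\sqrt{G(n)/n}$.

An algorithm as in the theorem therefore returns $x$ with probability above $0.7$, when $x$ is uniform and $f=g_\theta+\psi_x$. Fix a seed for which this holds, so that the algorithm is deterministic.

We will show that $N>n\Lambda^{1/4}/50$, which proves the theorem. Suppose otherwise, and pad the last batch so that $N=\lfloor n\Lambda^{1/4}/50\rfloor$. Set $\rho=N/(4n)$, so that
$$\rho\Lambda^{-1/4}\le1/200.\tag{2}$$

### D.3 Segments and Transcripts

Let $J=\lceil\sqrt{Bh/M}\rceil$. Then $B\le J\le h\le N$, and
$$JM/h\le2\Lambda^{-1/2},\qquad1/J\le\Lambda^{-1/2}.\tag{3}$$
Cut time at the multiples of $\lceil N/J\rceil$ and at the batch boundaries. This gives at most $2J$ segments, of lengths $l_j\le2N/J$. Add empty segments so that there are exactly $2J$.

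The transcript $T$ lists the states at the ends of the segments. It has $2JM$ bits, and it determines all queries and the output. The query list $Z_j$ of segment $j$ is determined by the first $j-1$ entries of $T$.

For a fixed $T$, let $\mathcal A_j$ be the set of observation vectors in segment $j$ that lead from its initial state to its final state. The probability of $T$ under $f$ is $\prod_jp_j(f)$, where
$$p_j(f)=\Pr[f_{Z_j}+\xi_j\in\mathcal A_j],\qquad\xi_j\sim\mathcal N(0,I_{l_j}).$$
Let $P_0$ and $P_{x,\pm}$ be the laws of $T$ when $f=g_\theta$ and $f=g_\theta\pm\psi_x$, respectively, with $\theta$ random. Write $\mathbb E_0$ for expectation over $\theta$ and the noise when $f=g_\theta$.

### D.4 Hiding the Signal at Frequently Queried Points

Fix $T$ with $P_0(T)>0$. Let $H$ be the set of points queried more than $N/h$ times, so that $|H|<h$. For a list $Z$, let $\mathbf U_Z$ and $\mathbf V_Z$ have rows $u_z^\top$ and $v_z^\top$, for $z\in Z$. Define
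$$A=\mathbf V_H^\top(\mathbf U_H\mathbf U_H^\top)^{-1}\mathbf U_H,\qquad b=\frac{a_2}{a_1}A^\top v_x,$$
with $A=0$ if $H$ is empty. By (P1), $\|A\|\le\sqrt3$. Moreover, $A$ has rank at most $h$, and $Au_z=v_z$ for $z\in H$. By (P2),
$$\mathbb E_x\|b\|^2\le\frac{a_2^2}{a_1^2}\cdot\frac2\Gamma\cdot3h=\frac1{20}.\tag{4}$$

The part of the planted function that the background does not absorb is
$$\Delta(z)=\psi_x(z)-g_b(z)=a_2\langle v_z-Au_z,v_x\rangle.$$
It vanishes on $H$. Write $\Delta_j=\Delta_{Z_j}$. Let $\Sigma$ be the $N\times N$ second moment matrix, over uniform $x$, of the values of $\Delta$ along the whole query list. We claim that
$$\|\Sigma\|_F\le21\rho/\sqrt h.\tag{5}$$

Let $Z$ be the list of queries outside $H$. Its vector of multiplicities, multiplied by $h/N$, has entries in $[0,1]$ and sum at most $h$. It is therefore a convex combination of indicators of sets of size at most $h$. By (P1), both $\|\mathbf U_Z\|^2$ and $\|\mathbf V_Z\|^2$ are at most $3N/(2h)$.

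It follows that $\|\mathbf V_Z-\mathbf U_ZA^\top\|^2\le12N/h$. Each row of this matrix has norm at most $3$. By (P2), $\|\Sigma\|\le24\rho/h$ and $\operatorname{tr}\Sigma\le18\rho$. The claim follows from $\|\Sigma\|_F^2\le\|\Sigma\|\operatorname{tr}\Sigma$.

### D.5 Change of Measure

Once $T$ and $x$ are fixed, so is $b$. We may therefore translate $\theta$ by $\mp b$ in the Gaussian integral defining $P_{x,\pm}(T)$. This gives
$$\frac{P_{x,\pm}(T)}{P_0(T)}=\mathbb E_0\Bigg[e^{\pm\langle b,\theta\rangle-\|b\|^2/2}\prod_j\frac{p_j(g_\theta\pm\Delta)}{p_j(g_\theta)}\ \Bigg|\ T\Bigg].\tag{6}$$

Let $\mu_j$ be the law of $\xi_j$ given $(T,\theta)$ when $f=g_\theta$. It is the standard Gaussian law conditioned on an event of probability $p_j(g_\theta)$. Denote its covariance matrix by $S_j$. Then
$$\frac{p_j(g_\theta\pm\Delta)}{p_j(g_\theta)}=e^{-\|\Delta_j\|^2/2}\,\mathbb E_{\mu_j}e^{\pm\langle\Delta_j,\xi_j\rangle}.$$
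If a random variable $Y$ has variance $w$ and $Y'$ is an independent copy, then
$$\log\mathbb Ee^Y+\log\mathbb Ee^{-Y}=\log\mathbb E\cosh(Y-Y')\ge\log(1+w)\ge w-w^2/2.$$

Take logarithms in (6), apply Jensen's inequality, add the two signs, and average over $T\sim P_0$. The terms $\pm\langle b,\theta\rangle$ cancel. Since $\mathrm{KL}(P_0\|P_{x,-})\ge0$, we obtain
$$\mathrm{KL}(P_0\|P_{x,+})\le\mathbb E_0\|b\|^2+\underbrace{\mathbb E_0\sum_j\Delta_j^\top(I-S_j)\Delta_j}_{\text{Term 1}}+\underbrace{\frac12\mathbb E_0\sum_j(\Delta_j^\top S_j\Delta_j)^2}_{\text{Term 2}}.$$
We now average over uniform $x$, which is independent of the variables under $\mathbb E_0$.

**Term 1.** The Gaussian law maximizes entropy for a given covariance. Also, $s-1-\log s\ge(1-s)^2/2$ on $(0,1]$. Hence
$$\log\frac1{p_j(g_\theta)}=\mathrm{KL}\big(\mu_j\|\mathcal N(0,I)\big)\ge\frac12\operatorname{tr}(S_j-I-\log S_j)\ge\frac14\|(I-S_j)_+\|_F^2,$$
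where $(\cdot)_+$ is the positive part of a symmetric matrix. The quantity $\mathbb E_0\sum_j\log(1/p_j(g_\theta))$ is the entropy of $T$ given $\theta$, so it is at most $2JM$.

The matrices $\mathbb E_x\Delta_j\Delta_j^\top$ are the diagonal blocks of $\Sigma$. By Cauchy–Schwarz, (5) and (3),
$$\mathbb E_x[\text{Term 1}]\le\frac{21\rho}{\sqrt h}\sqrt{8JM}\le84\rho\Lambda^{-1/4}.$$

**Term 2.** We have $(\Delta_j^\top S_j\Delta_j)^2\le\mathbb E_{\mu_j}\langle\Delta_j,\xi_j\rangle^4$. By (P2) and $\|A\|\le\sqrt3$,
$$\mathbb E_x\langle\Delta_j,\xi_j\rangle^4\le\frac1{4n^2}\Big(\|\mathbf V_{Z_j}^\top\xi_j\|+\sqrt3\,\|\mathbf U_{Z_j}^\top\xi_j\|\Big)^4.$$
The right side no longer involves $A$, so it does not depend on later segments.

Given the history before segment $j$, the list $Z_j$ is fixed and $\xi_j$ is standard Gaussian. Each of the two norms then has fourth moment at most $3l_j^2$. By Minkowski's inequality, the bracket has fourth moment at most $3(1+\sqrt3)^4l_j^2\le168l_j^2$. Since $\sum_jl_j^2\le2N^2/J$, (3) gives
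$$\mathbb E_x[\text{Term 2}]\le672\rho^2/J\le672\rho^2\Lambda^{-1/2}.$$

**Conclusion.** Combining these bounds with (2) and (4),
$$\mathbb E_x\mathrm{KL}(P_0\|P_{x,+})\le0.05+0.42+0.02<\tfrac12.$$
Under $P_0$, the output equals an independent uniform $x$ with probability $1/K$. Pinsker's inequality therefore gives
$$\mathbb E_xP_{x,+}[\hat x=x]\le1/K+1/2<0.7.$$
This contradicts Section D.2 and proves Theorem 6.1. ∎

### D.6 Proof of Corollary 6.2

For $G(s)=s^\alpha$, we have $m_G(n)=n^{\alpha/(1+\alpha)}$. Part (i) follows from Theorems 4.1 and 5.1 with $\delta=1/N$.

For part (ii), take $n=\lceil N^{1-\eta/5}\rceil$. Then $m_G(n)/(BM)\ge N^{9\eta/10}$. For large $N$, Theorem 6.1 applies and requires $\Omega(N^{1+\eta/40}/\log^{1/4}N)$ queries, which is more than $N$.

Put $\varepsilon=\frac1{12}n^{-(1-\alpha)/2}$. If a regression algorithm had uniform error at most $\varepsilon/2$ with probability at least $3/4$ for every $f$, then a maximizer of its estimate would solve the task in Theorem 6.1. If an optimization algorithm had expected regret at most $N\varepsilon/4$ for every $f$, then its query at a uniformly random time would solve that task, by Markov's inequality. Both are impossible, and substituting the value of $n$ gives the stated bounds. ∎
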